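# Upside-Down Reinforcement Learning Has a Horizon-Free Optimality Gap in Noisy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Upside-Down Reinforcement Learning (eUDRL), which includes Goal-Conditioned Supervised Learning (GCSL), imitates its own trajectories after relabeling them with the goals they reached. Štrupl et al. [1] proved that it cannot approach optimality if two goals require different actions at horizon one and every action reaches each of them with at least $1-\delta$ times the best probability. We extend this result to all horizons and quantify the loss. Let $\Delta$ be the advantage of an optimal policy over the best policy that ignores the goal. For $\delta<1/2$, every iterate loses at least $(1-2\delta)^2\Delta$, whatever the horizon, the initial policy and the size of the environment. For every $\delta<1$, if the noise is uniform and the best final move can be reached with certainty, every iterate loses at least $c\Delta$, where $c\in(0,1)$ solves $(1-\delta)\log(1/c)=1-c$. This constant is the best possible. Without the reachability condition, every limit of eUDRL with trailing segments still loses a horizon-free fraction of $\Delta$. As in [1], environments are finite and updates are exact.

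**Keywords:** upside-down reinforcement learning, goal-conditioned supervised learning, hindsight relabeling, lower bounds

## 1 Introduction

Upside-Down RL [2, 3] and GCSL [4] learn to follow commands of the form "reach goal $g$ in $h$ steps" by supervised learning alone. Lemma 1 of Štrupl et al. [1] shows that the episodic algorithm, eUDRL, fails to approach optimality in a class of stochastic environments. The lemma is qualitative and, as its authors point out, does not cover goals that conflict only at horizons above one. This leaves open whether a long horizon repairs the defect, since many weakly goal-directed steps could add up to almost optimal behavior.

Other negative results [5, 6, 7] rest on particular counterexamples. On the positive side, Štrupl et al. [8] give conditions for near-optimality close to deterministic kernels, and iterated conditioning on a single goal converges to an optimum [9, 10]. Closest to our question, Russo [11] equates the relative one-step improvement from success conditioning with a $\chi^2$ measure of the influence of actions. His identity assumes Markov behavior. The data of eUDRL mix the policies of different commands, and conditioning such a mixture differs from conditioning its Markov average [12]. Zhou et al. [13] study how the information between goal and action decays with the relabeling horizon. To our knowledge, no earlier result bounds the optimality gap of eUDRL from below, uniformly in the horizon, throughout a class of environments defined by a noise condition.

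We prove such bounds for every iterate (Theorem 1) and for limits (Theorem 2). Theorem 3 shows that one of the constants is exact.

## 2 Background: Commands and Segments

We use the command extension of [1]. A finite MDP has a kernel $p$ and a goal map $\rho:\mathcal S\to\mathcal G$. An episode starts from $(S_0,H_0,G_0)\sim\bar\mu$ with $1\le H_0\le N$. The goal stays fixed, and the remaining horizon $H_t$ drops by one per step until it reaches zero.

We call a pair $x=(s,h)$ with $h\ge1$ a *node*. For a policy $\pi(a|x,g)$, let $V^\pi_g(x)$ be the probability that the state reached after $h$ steps is mapped to $g$. Let $Q_g^\pi(x,a)$ be the corresponding action value. Stars denote optimal values, and
$$\gamma_g(x,a)=V^*_g(x)-Q^*_g(x,a)\ge 0 .$$

**Objective.** Fix a distribution $\omega$ on goals. For a distribution $\xi$ on nodes, or a single node, put
$$J_\xi(\pi)=\sum_{x,g}\xi(x)\,\omega(g)\,V^\pi_g(x).$$
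Let $J^*_\xi$ be its maximum, and $J^\circ_\xi$ its maximum over policies that do not depend on $g$. The *value of the command* is $\Delta_\xi=J^*_\xi-J^\circ_\xi$. It vanishes exactly when one goal-independent policy is optimal from $\xi$ for all goals in $\operatorname{supp}\omega$.

**The iteration.** Starting from any $\pi_0$, eUDRL sets
$$\pi_{n+1}(a|s,h,g)\;\propto\;\sum_t\mathbb P\big(S_t=s,\ H_t\ge h,\ A_t=a,\ \rho(S_{t+h})=g;\ \pi_n\big).\tag{2.1}$$
This is the version with *all segments*, studied in [1]. The version with *trailing segments* [3, 8] has $H_t=h$ in place of $H_t\ge h$. As in [8], the new policy is uniform wherever the right side vanishes for all $a$.

**Definition 1 (noise).** Let $0<\delta<1$. Call a node reachable if it lies in $\operatorname{supp}\xi$ or some policy can reach it from there.

- A goal $g$ is *$\delta$-noisy from $\xi$* if $\min_\pi V^\pi_g(x)\ge(1-\delta)V^*_g(x)$ at every reachable node $x$.
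- It is *uniformly $\delta$-noisy from $\xi$*, with level $q_g>0$, if $(1-\delta)q_g\le Q^*_g((s,1),a)\le q_g$ for every reachable node $(s,1)$ and every action $a$.

The second condition concerns only the last step, and it implies the first. It holds, for example, when the final outcome passes through a channel with positive entries. From a single node of horizon one, both reduce to the hypothesis of [1, Lemma 1]. Extremal values over Markov policies are also extremal over randomized history-dependent strategies [14], so the bounds apply to those strategies too.

## 3 eUDRL Update as Conditioning of One Process

Both versions of the update condition a single random path, which we call the *data process*.

- For trailing segments, draw $(S_0,H_0,G_0)\sim\bar\mu$ and put $L=H_0$.
- For all segments, draw $(S_0,H_0,G_0,L)$ with probability $\bar\mu(S_0,H_0,G_0)\mathbf 1\{1\le L\le H_0\}/\mathbb E_{\bar\mu}H_0$.

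Run $\pi_n$ for $L$ steps with the command $(H_0,G_0)$. Put $X_t=(S_t,L-t)$ and $Y=\rho(S_L)$. Let $\lambda$ be the law of $X_0$. **When $\xi=\lambda$, we omit the subscript from $J$ and $\Delta$.**

A node is visited at most once, and summing over the time of the visit turns (2.1) into
$$\pi_{n+1}(a|x,g)\propto F_g(x,a):=\mathbb P(\text{the data process visits }x\text{ and plays }a,\ Y=g).\tag{3.1}$$

Let $m(x)$ be the probability of visiting $x$. Let $\beta(\cdot|x)$ be the law of the action played there, taken to be uniform if $m(x)=0$. This is the average policy of [1].

Write $r_g=\mathbb P(Y=g)$. By telescoping, the regret of the data for goal $g$ is
$$u_g:=\mathbb E\,V_g^*(X_0)-r_g=\mathbb E\sum_{t<L}\gamma_g(X_t,A_t).\tag{3.2}$$
The data process is one strategy in the control problem with terminal reward $\omega(Y)$, whose optimal value is $J^\circ$. Hence
$$\sum_g\omega(g)r_g\le J^\circ,\qquad \sum_g\omega(g)u_g\ge\Delta.\tag{3.3}$$

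It remains to limit how much of $u_g$ one update can remove. Fix $g$. Let $\mathcal F_t$ be generated by $H_0,G_0,X_0,A_0,\dots,X_t$, and put
$$v_t=\mathbb P(Y=g\mid\mathcal F_t),\qquad v_t^+=\mathbb P(Y=g\mid\mathcal F_t,A_t),\qquad \ell(v,f)=v\log(f/v).$$
Terms with a factor $v=0$ are read as zero.

**Lemma 1 (potential inequality).** Let $\varphi(x,a)$ and $b(x,a)$ be nonnegative functions on the nodes reachable from $\lambda$, with $\varphi(x,a)>0$ whenever $Q^*_g(x,a)>0$. Define
$$\varphi(x)=\sum_a\pi_{n+1}(a|x,g)\,[\varphi(x,a)+b(x,a)].$$
Suppose that $\varphi((s,h),a)=\sum_{s'}p(s'|s,a)\varphi(s',h-1)$ for $h\ge2$. Then
$$\mathbb E\,\varphi(X_0)-r_g\;\ge\;\mathbb E\sum_{t<L}v_t^+\log\Big(1+\frac{b(X_t,A_t)}{\varphi(X_t,A_t)}\Big)+\mathbb E\,\ell\big(v^+_{L-1},\varphi(X_{L-1},A_{L-1})\big).$$

The proof is in Appendix A. For a uniformly noisy goal, the choice $\varphi=Q_g^{\pi_{n+1}}$, $b=0$ gives
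$$\mathbb E\,V_g^{\pi_{n+1}}(X_0)\ge r_g.\tag{3.4}$$
For Markov data this is the known improvement property [5, 11]. To bound the improvement from above, we will use potentials that *decrease* with $Q_g^{\pi_{n+1}}$.

## 4 eUDRL Non-Optimality at Every Horizon

Under noise, conditioning keeps at least a fraction $1-\delta$ of the probability of each action. This is the mechanism identified in [1]. Applied at every step, it gives a gap that decays exponentially with the horizon. To avoid the decay, we use the fact that the success probability $v_t$ is a bounded martingale, whose total fluctuation does not grow with the horizon. Lemma 1 expresses this without assuming Markov data.

Let $c(\delta)$ be the solution in $(0,1)$ of
$$(1-\delta)\log(1/c)=1-c.\tag{4.1}$$
The function $(1-c)/\log(1/c)=\int_0^1c^t\,dt$ increases from $0$ to $1$ and lies between $\sqrt c$ and $(1+c)/2$. So the solution is unique, and
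$$\max\{1-2\delta,\ e^{-1/(1-\delta)}\}\le c(\delta)\le(1-\delta)^2.$$

**Theorem 1 (every iterate).** Consider either version of eUDRL, with arbitrary $\bar\mu$ and $\pi_0$. The following hold for all $n\ge1$.

**(a)** If the goals in $\operatorname{supp}\omega$ are $\delta$-noisy from a node $x=(s,h)$, then
$$J^*_x-J_x(\pi_n)\ge(1-\delta)^h\Delta_x.$$

**(b)** If they are $\delta$-noisy from $\lambda$ and $\delta<1/2$, then
$$J^*-J(\pi_n)\ge(1-2\delta)^2\Delta.$$

**(c)** If they are uniformly $\delta$-noisy from $\lambda$, for any $\delta<1$, and $q=\sum_g\omega(g)q_g$, then
$$q-J(\pi_n)\ge c(\delta)\,(q-J^\circ).$$
In particular, if $J^*=q$, then $J^*-J(\pi_n)\ge c(\delta)\Delta$.

The proof is in Appendix B. The condition $J^*=q$ says that, for each goal, a final move of success probability $q_g$ can be reached with certainty.

Lemma 1 of [1] follows from (a) with $h=1$ and $\omega$ uniform on two goals, because $\Delta_x>0$ then means that their sets of optimal actions are disjoint. Part (b) says that eUDRL collects at most a fraction $4\delta(1-\delta)$ of the value of the command.

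For trailing segments and $\bar\mu=\lambda\otimes\omega$, $J$ is exactly the goal-reaching objective of [1, 4]. For all segments, $\lambda$ also gives weight to shorter horizons. If, for instance, $S_0$, $H_0$ and $G_0\sim\omega$ are independent and $H_0$ is uniform on $\{1,\dots,N\}$, then $\lambda$ is at most twice the law of $(S_0,H_0)$. The gap in the usual objective is then at least half the gap in $J$.

At a limit of the iteration, the data and the learned policy are consistent with each other. This lets us drop both $\delta<1/2$ and $J^*=q$.

**Theorem 2 (every limit).** Consider trailing segments with $\bar\mu=\lambda\otimes\omega$. Let the goals in $\operatorname{supp}\omega$ be uniformly $\delta$-noisy from $\lambda$, for any $\delta<1$. Put $k_\omega=q/\min_{g\in\operatorname{supp}\omega}\omega(g)q_g$. If $\pi_n\to\pi$, then
$$J^*-J(\pi)\ge\exp\Big(-1-\frac{2k_\omega\delta^2}{(1-\delta)^5}\Big)\,\Delta.$$

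The proof is in Appendix C. When the commanded goals have equal weights and levels, $k_\omega$ is their number.

**Theorem 3 (sharpness).** For every $\delta\in(0,1)$ and $c'>c(\delta)$, there are an environment and an initial policy that satisfy the hypotheses of Theorem 1(c), with trailing segments, $\bar\mu=\lambda\otimes\omega$, $J^*=q$ and $\Delta>0$, such that
$$J^*-J(\pi_1)\le c'\Delta .$$

The proof is in Appendix D. Thus $c(\delta)$ is the best constant in (c). The best constant in (b) lies between $(1-2\delta)^2$ and $c(\delta)\le(1-\delta)^2$.

## 5 Demonstration

**A noisy binary outcome.** In the one-step example of [1], the agent selects one of two equally weighted goals and obtains it with probability $\alpha\in(1/2,1)$. For $\alpha=0.6$, the optimum is $0.6$ and eUDRL attains $0.52$. Now place an arbitrary finite environment, with an arbitrarily long horizon, in front of this noisy outcome. Then $\delta=1/3$, $q=0.6$, $J^\circ=0.5$ and $c(1/3)>0.41$. Theorem 1(c) gives $J(\pi_n)<0.559$ for every such environment, every initial policy and every $n\ge1$.

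**Why the horizon-free bounds average over $\lambda$.** Let the state record the time and the sum of the actions $\pm1$ played so far. After an odd number $k$ of steps, a last step reports the sign of the sum, correctly with probability $\alpha$. The goals $\pm1$ are equally likely, and $\pi_0$ always plays its goal.

Start episodes at every state of time $t\le k$, with horizon $k+1-t$ and probability proportional to $R^t$. As $R\to\infty$, the two commands become equally likely at each such node. Wherever the sign is still undecided, (3.1) then gives $\pi_1(g|x,g)\to\alpha$. At the node $x$ of time zero,
$$\frac{J^*_x-J_x(\pi_1)}{\Delta_x}\to2\,\mathbb P\big(\mathrm{Bin}(k,\alpha)<k/2\big)\le2\big(4\alpha(1-\alpha)\big)^{k/2}.$$
Some exponential decay in Theorem 1(a) is therefore unavoidable at individual nodes.

## 6 Conclusion

The obstruction found in [1] is present at every horizon. Under the hypotheses of Theorem 1(b), of Theorem 1(c) with $J^*=q$, or of Theorem 2, it costs a fraction of the value of the command that does not shrink as the horizon grows. In the second case the worst-case fraction is exactly $c(\delta)$.

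Two questions remain open. First, for $\delta\ge1/2$ and $J^*<q$, our bound proportional to $\Delta$ covers only limits of the trailing version under uniform noise. Second, Theorem 3 concerns the first iterate from a designed initial policy, so limits may obey a larger constant than $c(\delta)$. We do not claim that the constants in Theorems 1(b) and 2 are optimal.

## Appendix A: The Potential Inequality

*Proof of Lemma 1.* Write $\varphi_t=\varphi(X_t)$, $\varphi_t^+=\varphi(X_t,A_t)$ and $b_t=b(X_t,A_t)$. If $v_t^+>0$, then $Q^*_g(X_t,A_t)>0$, so $\varphi_t^+>0$. If $v_t>0$, then by (3.1) $\pi_{n+1}(\cdot|X_t,g)$ is supported on actions with $Q^*_g>0$, so $\varphi_t>0$. All terms below are therefore finite. By the log-sum inequality $\ell$ is jointly concave, and clearly $\ell(v,f)\le f-v$.

*Actions.* Put $F_g(x)=\sum_aF_g(x,a)$. By (3.1) and Jensen's inequality,
$$\mathbb E\sum_{t<L}\big[v_t^+\log(\varphi_t^++b_t)-v_t\log\varphi_t\big]
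=\sum_xF_g(x)\sum_a\pi_{n+1}(a|x,g)\log\frac{\varphi(x,a)+b(x,a)}{\varphi(x)}\le0 .$$
Moreover, $\mathbb E[v_t^+\log v_t^+\mid\mathcal F_t]\ge v_t\log v_t$. Together these give
$$\mathbb E\sum_{t<L}\ell(v_t,\varphi_t)\ge\mathbb E\sum_{t<L}\Big[\ell(v_t^+,\varphi_t^+)+v_t^+\log\big(1+b_t/\varphi_t^+\big)\Big].\tag{A.1}$$

*Transitions.* The event $\{t+1<L\}$ belongs to $\mathcal F_0$. On it, $(v_t^+,\varphi_t^+)$ is the conditional mean of $(v_{t+1},\varphi_{t+1})$ given $\mathcal F_t$ and $A_t$. By concavity,
$$\ell(v_t^+,\varphi_t^+)\ge\mathbb E[\ell(v_{t+1},\varphi_{t+1})\mid\mathcal F_t,A_t].$$

Substitute this into (A.1) and cancel the common terms. The right side becomes that of the lemma. The left side becomes $\mathbb E\,\ell(v_0,\varphi_0)\le\mathbb E\,\varphi_0-r_g$. ∎

## Appendix B: Non-Optimality of Every Iterate

*Proof of Theorem 1.* Write $\pi=\pi_n$ and use the data process of $\pi_{n-1}$. Fix $g\in\operatorname{supp}\omega$ and omit it from the value functions and gaps.

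**(a)** Let $x'$ be reachable from $x$, with $V^*(x')>0$. By the noise condition,
$$(1-\delta)V^*(x')\,m(x')\beta(a|x')\le F_g(x',a)\le V^*(x')\,m(x')\beta(a|x').$$
If $m(x')>0$, normalizing gives
$$\pi(a|x',g)\ge(1-\delta)\beta(a|x').\tag{B.1}$$
If $m(x')=0$, both policies are uniform and (B.1) holds as well.

The regret $W^\pi=V^*-V^\pi$ satisfies
$$W^\pi(s,h)=\sum_a\pi(a|s,h,g)\Big[\gamma((s,h),a)+\sum_{s'}p(s'|s,a)W^\pi(s',h-1)\Big],\qquad W^\pi(s,0)=0,$$
and the same recursion holds for $\beta$. All terms are nonnegative, and both regrets vanish where $V^*=0$. Induction on $h$ gives $W^\pi(x)\ge(1-\delta)^hW^\beta(x)$. Now average over $\omega$. Since $\beta$ ignores the goal, its average regret is at least $\Delta_x$.

**(b)** Put $M=1/(1-2\delta)$. Apply Lemma 1 with
$$\varphi(x,a)=Q^*(x,a)+M\big(Q^*(x,a)-Q^\pi(x,a)\big),\qquad b=(1+M)\gamma .$$
Then
$$\varphi(x,a)+b(x,a)=V^*(x)+M\big(V^*(x)-Q^\pi(x,a)\big)\le(1+M\delta)V^*(x).$$
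Hence $\varphi(x)=V^*(x)+MW^\pi(x)$, and the Bellman equations give the hypothesis of the lemma. At the last step $\varphi_{L-1}^+=v^+_{L-1}$, so the terminal term is zero.

Suppose $V^*(X_t)>0$. Using $v_t^+\ge(1-\delta)V^*(X_t)$ and $\log(1+b/\varphi)\ge b/(\varphi+b)$, we get
$$v_t^+\log\big(1+b_t/\varphi_t^+\big)\ge\frac{(1-\delta)(1+M)}{1+M\delta}\,\gamma(X_t,A_t)=2(1-\delta)\,\gamma(X_t,A_t).$$
If $V^*(X_t)=0$, both sides vanish. Put $w_g=\mathbb E\,W^\pi(X_0)$. The lemma and (3.2) yield
$$u_g+Mw_g\ge2(1-\delta)u_g,$$
that is, $w_g\ge(1-2\delta)^2u_g$. Average over $\omega$ and use (3.3).

**(c)** Let $c=c(\delta)$ and $M=(1-\delta-c)/(c\delta)>0$, so that $1+M\delta=(1-\delta)/c$. Apply Lemma 1 with $b=0$ and
$$\varphi(x,a)=q_g+M\big(q_g-Q^\pi(x,a)\big)>0 .$$
At the last step, $Q^\pi(X_{L-1},A_{L-1})=v^+_{L-1}\in[(1-\delta)q_g,q_g]$.

The function $v\mapsto\ell(v,q_g+M(q_g-v))$ is concave on this interval. It equals $0$ at the right endpoint. By (4.1), it equals $(1-\delta)q_g\log(1/c)=(1-c)q_g$ at the left endpoint. It is therefore at least $(1-c)(q_g-v)/\delta$.

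Since $\mathbb E\,v^+_{L-1}=r_g$, the lemma gives
$$(q_g-r_g)+M\big(q_g-\mathbb E\,V^\pi(X_0)\big)\ge\frac{1-c}{\delta}(q_g-r_g).$$
This rearranges to $q_g-\mathbb E\,V^\pi(X_0)\ge c\,(q_g-r_g)$. Average over $\omega$ and use (3.3). ∎

## Appendix C: Non-Optimality of Every Limit

*Proof of Theorem 2.* Use the data process of the limit $\pi$. The indices $g$ and $i$ range over $\operatorname{supp}\omega$, and $\pi^g=\pi(\cdot|\cdot,g)$.

The quantities $F_g(x,a)$ are continuous in the policy, and $\sum_aF_g(x,a)\ge(1-\delta)q_gm(x)$. So $\pi^g(\cdot|x)\propto F_g(x,\cdot)$ wherever $m(x)>0$, and (B.1) holds there.

Let $P^\beta$ and $P^g$ be the path laws of $\beta$ and $\pi^g$ started from $\lambda$. By downward induction on the horizon, $P^\beta$ visits $(x,a)$ with probability $m(x)\beta(a|x)$, as the data process does. We will bound $\mathrm{KL}(P^\beta\|P^g)$ and then transfer regret from $\beta$ to $\pi^g$.

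**Step 1: the total influence of actions.** Let $\Gamma_g=\sum_{t<L}\gamma_g(X_t,A_t)$. Under any strategy, the sum of the gaps from time $t$ on has conditional mean at most $\delta q_g$, given the past and $A_t$. Expanding the square gives
$$\mathbb E\,\Gamma_g^2\le2\delta q_g\,\mathbb E\,\Gamma_g.\tag{C.1}$$

In the data process, $\mathbb E[\Gamma_g|\mathcal F_t,A_t]-\mathbb E[\Gamma_g|\mathcal F_t]=v_t-v_t^+$ for $t<L$. Let $\sigma_g^2(x)$ be the mean square of this increment, given a visit to $x$. Martingale increments are orthogonal, so
$$\sum_xm(x)\sigma_g^2(x)\le\mathbb E\,\Gamma_g^2\le2\delta q_gu_g.\tag{C.2}$$

**Step 2: contraction at one node.** Fix $x$ with $m(x)>0$ and omit it from the notation. Let $\nu_i$ be the probability of command $i$ given a visit to $x$. All the policies $\pi^i$ are supported on $\operatorname{supp}\beta$. On that set put $d_i=\pi^i/\beta-1$, so that $\sum_i\nu_id_i=0$. Norms below are in $L^2(\beta)$.

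Fix $g$. Let $K_i(a)$ be the probability of outcome $g$ when $a$ is played and $\pi^i$ is followed afterwards. Put $K_i=\sum_a\pi^i(a)K_i(a)$ and $K=\sum_i\nu_iK_i$. All these numbers lie in $[(1-\delta)q_g,q_g]$. The fixed-point equation $K\pi^g(a)=\sum_i\nu_i\pi^i(a)K_i(a)$ can be written as
$$d_g=\sum_i\nu_i\Big(\frac{K_i}{K}-(1-\delta)\Big)d_i+\psi_g,\qquad
\psi_g(a)=\frac1K\sum_i\frac{\nu_i\pi^i(a)}{\beta(a)}\big(K_i(a)-K_i\big).$$
The coefficients of the $d_i$ are nonnegative and sum to $\delta$. The weights $\nu_i\pi^i(a)/\beta(a)$ sum to one, so Jensen's inequality gives $\|\psi_g\|\le\sigma_g/K$. Consequently,
$$\max_g\|d_g\|^2\le(1-\delta)^{-4}\sum_i\sigma_i^2/q_i^2.\tag{C.3}$$

**Step 3: divergence of the path laws.** By (B.1), $d_g\ge-\delta$. For $d\ge-\delta$,
$$d-\log(1+d)=d^2\int_0^1\frac{t\,dt}{1+td}\le\frac{d^2}{2(1-\delta)}.$$
Since $d_g$ has mean zero under $\beta$, it follows that $\mathrm{KL}(\beta\|\pi^g)\le\|d_g\|^2/(2(1-\delta))$ at each visited node. Put $U=\sum_g\omega(g)u_g$. The chain rule, (C.2) and (C.3) give
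$$\mathrm{KL}(P^\beta\|P^g)\le\frac{\delta}{(1-\delta)^5}\sum_i\frac{u_i}{q_i}\le\frac{\delta k_\omega U}{(1-\delta)^5q}=:D.$$

**Step 4: transfer of regret.** Let $Z=\Gamma_g/(\delta q_g)$, $w_g=\mathbb E^g\Gamma_g$ and $M>0$. The Donsker–Varadhan inequality states that $\mathbb E_P\log f\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}f$ for positive $f$. It gives
$$\mathbb E^\beta\log(1+MZ)\le D+\frac{Mw_g}{\delta q_g}.$$

We also have
$$\mathbb E^\beta\log(1+MZ)\ge\frac{u_g}{2\delta q_g}\log(1+2M).$$
This is trivial if $u_g=0$. Otherwise, reweight $P^\beta$ by $Z/\mathbb E^\beta Z$. By (C.1), $Z$ has mean at most $2$ under the new law. Apply Jensen's inequality to the convex decreasing function $z\mapsto\log(1+Mz)/z=\int_0^M(1+tz)^{-1}dt$.

Combine the two bounds, multiply by $2\delta q_g\omega(g)$ and sum over $g$. With $C=2k_\omega\delta^2/(1-\delta)^5$, this gives
$$U\log(1+2M)\le CU+2M\big(J^*-J(\pi)\big).$$
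Choose $1+2M=e^{1+C}$ and recall from (3.3) that $U\ge\Delta$. ∎

## Appendix D: Sharpness of the Constant

Put $\kappa=1-\delta$ and $c=c(\delta)$.

A *filter* is a finite layered environment with actions $0,1$, one entry state and two exits. The *low* exit has score $\kappa$ and the *high* exit has score $1$. Its data are produced by drawing a fair bit $B$ and playing $B$ at every step. We require the exit to be independent of $B$.

At each state, the *relabeled policy* plays $a$ with probability proportional to
$$\mathbb E[\text{score}\cdot\mathbf 1\{\text{the state is visited and }a\text{ is played}\}].$$
Let $\zeta$ and $\zeta'$ be the probabilities of the low exit under the data and under the relabeled policy, respectively.

**Lemma 2.** For every $c''>c$ there is a filter with $0<\zeta<1$ and $\zeta'\le c''\zeta$.

*Proof.* **Step 1: cells and operations.** A *cell* is a state that the data visit with the same probability $m>0$ for both bits. It carries a declared *value* $v\in[\kappa,1]$, intended to be the expected score from that state for either bit. Its *weight* is $f=mv$. If the relabeled policy visits it with probability $y$, its *temperature* is $T=y/f$.

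We add layers by three operations. Cells not involved in an operation are copied to the next layer.

- *Gamble.* Whatever the action, a cell of value $v$ leads to new cells of values $v_i$ with probabilities $p_i$, where $\sum_ip_iv_i=v$. Their weights are $fp_iv_i/v$ and their temperatures are $Tv/v_i$. The case where all $v_i=v$ is a *split*.
- *Merge.* Several cells of equal value lead to one cell of that value.
- *Contact* of cells $P$ and $P'$. Action $a$ leads from $P$ to a new state $o_a$, and from $P'$ to $o_{1-a}$. From $o_i$, action $i$ leads to a copy of $P$ and action $1-i$ to a copy of $P'$.

In a contact, the data always pass from each cell to its own copy. At either $o_i$, the two outgoing actions have weights $f/2$ and $f'/2$. The relabeled policy therefore redistributes $y+y'$ in the ratio $f:f'$, and both cells get temperature $(y+y')/(f+f')$.

All three operations keep the visit probabilities of cells independent of $B$. The last layer will consist of the two exits, with values equal to their scores. Backward induction then shows that all declared values are correct.

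**Step 2: exchanging temperatures.** We borrow the idea of counterflow heat exchange [15]. Given cells $P,P'$ of equal weight, split each into $K$ equal parts. Put $P_i$ in contact with $P'_j$ for all pairs $(i,j)$ in lexicographic order. Then merge the parts of each cell.

Under the relabeled policy, contact $(i,j)$ is followed by $(i,j+1)$ or $(i+1,j)$, with probability $1/2$ each. A path from $P_i$ starts at $(i,1)$. It ends in $P'$ if it makes $K-i+1$ steps in the first coordinate before making $K$ in the second. For uniform $i$, this has probability tending to one as $K\to\infty$, by the law of large numbers. The same holds with $P$ and $P'$ interchanged.

So values and weights are unchanged, while the stochastic matrix acting on $(y,y')$ tends to the transposition. We will use finitely many such *exchanges* and prove a strict inequality. We may therefore treat each one as an exact swap of temperatures and choose $K$ at the end.

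**Step 3: two random walks.** Since $c<\kappa$, we can fix $\tau\in(0,1)$ with $c<\kappa\tau<c''$. Let $\theta=e^\varepsilon=\kappa^{-1/j}$ for a large integer $j$. The entry cell has value $1/\theta$, weight $1/\theta$ and temperature $\theta$. Every operation conserves total weight.

A *move* is the gamble with values $\theta v$ and $v/\theta$ and probabilities $1/(1+\theta)$ and $\theta/(1+\theta)$. It sends a fraction $\theta/(1+\theta)$ of the weight from $(v,T)$ to $(\theta v,T/\theta)$, and the rest to $(v/\theta,\theta T)$. Read as probabilities, these fractions define a random walk of values and a random walk of temperatures. Both $1/v$ and $T$ are martingales. Both $\log v$ and $-\log T$ have drift $d=\varepsilon(\theta-1)/(\theta+1)>0$.

Start the value walk at $1/\theta$ and stop it at $1$ or $\kappa$. Let $p_v$ be the probability of stopping at $\kappa$, and $n_v$ the mean duration. Optional stopping gives
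$$p_v=\frac{\kappa(\theta-1)}{\delta},\qquad d\,n_v=\varepsilon-p_v\log(1/\kappa).$$

Start the temperature walk at $\theta$. Stop it at $\theta^2$ or at $\tau'$, the largest integer power of $\theta$ not exceeding $\tau$. Its probability of stopping at $\tau'$ and its mean duration satisfy
$$p_T=\frac{\theta^2-\theta}{\theta^2-\tau'},\qquad d\,n_T=\varepsilon-2\varepsilon(1-p_T)+p_T\log(1/\tau').$$

Put $\eta=\kappa(1-\tau)/\delta$. Then $\eta<1$, because $\kappa\tau>c\ge1-2\delta$. As $\varepsilon\to0$,
$$\eta p_T=p_v+o(\varepsilon),\qquad d\,(n_v-\eta n_T)=\frac{\varepsilon}{\delta}\Big[1-\kappa\tau-\kappa\log\frac1{\kappa\tau}\Big]+o(\varepsilon).$$
The bracket is positive because $\kappa\tau>c$. So $n_v>\eta n_T$ for small $\varepsilon$. Truncate both walks at a finite time so large that this inequality persists and $p_T$ changes by at most $\varepsilon^2$.

**Step 4: running the walks together.** We run the value walk on all the weight and the temperature walk on a fraction $\eta$ of it.

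For each walk, list the pairs (time, position) from which it makes a step, in order of time. Assign to each pair the fraction of the total weight that must make that step. The two finite lists have totals $n_v$ and $\eta n_T$. Label each cell with its current pair in each walk, marking the unused temperatures as inactive. An exchange swaps the temperature labels.

Take the first unfinished item of each list, and the smaller of their two remaining amounts. That much weight is available with each label, since the earlier items are finished. Use splits and exchanges to put both labels on the same cells, and apply a move to those cells. This finishes at least one item.

Since $n_v>\eta n_T$, finitely many repetitions finish the temperature list. At that point all temperatures are at most $\theta^2$, and a weight fraction of at least $p_v-o(\varepsilon)$ has temperature at most $\tau$.

**Step 5: the exits.** Gamble every cell with $\kappa<v<1$ into the values $\kappa$ and $1$. Put the two resulting cells in contact, which restores their previous temperature.

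The mean value under the data is still $1/\theta$. So the cells of value $\kappa$ have total data probability
$$\zeta=(1-1/\theta)/\delta\sim\varepsilon/\delta.$$
Their weight is $\kappa\zeta$, which is a fraction $p_v$ of the total. By splits and exchanges, give all but $o(\varepsilon)$ of this weight a temperature of at most $\tau$. Then merge the cells into the two exits. We obtain
$$\zeta'\le\tau\kappa\zeta+o(\varepsilon)<c''\zeta$$
for small $\varepsilon$. ∎

*Proof of Theorem 3.* Fix $c''\in(c,c')$ and a filter from Lemma 2. Take goals $1,\dots,k$ with $k$ even. Let $\omega$ be uniform and put $q=1/(k-\delta)$.

Introduce states $z_1,\dots,z_k$. From $z_j$, the last step yields goal $j$ with probability $\kappa q$ and each other goal with probability $q$.

Connect $k-1$ copies of the filter in series. The low exit of copy $j$ leads to $z_j$. Its high exit is the entry of copy $j+1$, or leads to $z_k$ when $j=k-1$. Add two actions that lead from the first entry to $z_1$ and $z_2$ and duplicate action $0$ elsewhere. Insert waiting states so that all paths have a common length $N$. Episodes start at the first entry with horizon $N$. The policy $\pi_0$ always plays $g\bmod2$, which is a fair bit.

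Every goal is uniformly $\delta$-noisy with level $q$. The extra actions give $J^*=q$. Every goal-independent policy has value $1/k$, so $\Delta=q-1/k=\delta q/k$. Let $y_j$ be the probability that $\pi_1(\cdot|\cdot,j)$ reaches $z_j$. Then
$$J^*-J(\pi_1)=\Delta\sum_jy_j.$$

Fix $j<k$. The data enter copy $j$ with probability $(1-\zeta)^{j-1}$, and the bit is still fair on entry. Given a data path through this copy, the probability of $Y=j$ is $q$ times its score. By (3.1), $\pi_1(\cdot|\cdot,j)$ coincides on copy $j$ with the relabeled policy. Thus $y_j=\zeta'a_j$, where $a_j$ is the probability that this policy enters copy $j$.

We claim that $a_j\le(1-\zeta)^{j-1}$. Cut the environment at the layer of this entry. Append a last step that yields $j$ with probability $q(1-\delta\zeta)$ from the entry, and with probability $q$ from the other states of the layer. These are the original conditional probabilities of $Y=j$ given the data path so far, so the policy learned for $j$ before the cut is unchanged. In the cut environment, (3.4) reads
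$$q(1-\delta\zeta a_j)\ge q\big(1-\delta\zeta(1-\zeta)^{j-1}\big),$$
which proves the claim.

Applying (3.4) to goal $k$ in the original environment gives $y_k\le(1-\zeta)^{k-1}$. Therefore
$$\sum_jy_j\le c''\zeta\sum_{j<k}(1-\zeta)^{j-1}+(1-\zeta)^{k-1}\le c''+(1-\zeta)^{k-1},$$
which is at most $c'$ for large $k$. ∎
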